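\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lc}{\underline{c}}
\newcommand{\ug}{\underline{g}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Sharing Data Across Exponentially Many Modes: Near-Minimax Regret of Multi-Modal Learning MPC with Strongly Convex Maneuvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-modal Learning Model Predictive Control (LMPC) treats each route of a repeated task as a bandit arm. Its known regret bound has one term per route and compares the controller with its own limiting performance, while the number of routes is typically exponential in the length of the task. We determine how much is gained by sharing data between routes. We consider tasks of $L$ segments joined at convex gates, with boundedly many gates per layer and at most $A$ maneuvers leaving each gate. The optimal cost of each maneuver is assumed to be a finite, smooth and strongly convex function of its end states, with uniform constants and condition number $\chi$. Let $\gamma=\log\frac{\sqrt\chi+1}{\sqrt\chi-1}/\log A$. Given demonstrations that cover every maneuver, an LMPC scheme that looks two segments ahead has regret $O(L\sum_{j\le T}j^{-\gamma})$ over $T$ executions against the global optimum, in any state dimension. For $\gamma<1$ and $L$ at least of order $\log T$, this is optimal up to a logarithmic factor among all learners that access the costs through boundedly many convex subproblems per segment and execution. The worst-case regret per segment is therefore bounded for $\gamma>1$ and grows polynomially for $\gamma<1$. With two maneuvers per gate, the threshold is $\chi=9$. If the maneuver costs receive independent random offsets of bounded density, the same scheme has expected total regret $O(L)$ for every $\chi$.
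\end{abstract}

\begin{IEEEkeywords}
Model predictive control, iterative tasks, multi-modal control, minimax regret, global optimality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{odel} Predictive Control (MPC) plans over a short horizon and relies on its terminal ingredients to represent the rest of the task. When the task is repeated, Learning MPC (LMPC) builds these ingredients from earlier executions \cite{LMPC}. The resulting controller is safe and its cost never increases. In a nonconvex task, however, it may keep refining a poor route.

Hashimoto, Hashimoto and Kishida \cite{MM} addressed this with Multi-Modal LMPC (MM-LMPC). Routes are called modes, and a lower confidence bound (LCB) rule chooses the mode of each execution. Their hard design keeps a separate memory for each mode and has a logarithmic regret bound. Their soft design shares the memory. It found the best trajectory in their experiments, but it has no regret bound.

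Sharing is essential for long tasks. A row of $L$ obstacles creates $2^L$ modes, so one cannot demonstrate or try them all. Yet data do not transfer exactly between modes, because the best way to pass one obstacle depends on how the others are passed. This raises the question studied here: how much regret must a learning controller pay to reach the global optimum among exponentially many modes?

We answer it, up to a logarithmic factor, for tasks composed of maneuvers between convex gates whose optimal costs are finite, smooth and strongly convex (Assumption~\ref{as:reg}). The initial data must cover each maneuver, but not each mode. Our controller takes each terminal state from an earlier execution that agrees with the selected route \emph{near that state}. Its meta-controller turns stored multipliers into a lower bound on the optimal cost of every mode, including modes that were never executed.

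The answer is governed by the branching factor $A$ and the rate $\lambda=(\sqrt\chi-1)/(\sqrt\chi+1)$ at which a route decision is forgotten. With $\gamma=\log(1/\lambda)/\log A$, we prove the following.
\begin{itemize}
\item The regret against the global optimum is $O(L)$ if $\gamma>1$, $O(L\log T)$ if $\gamma=1$, and $O(LT^{1-\gamma})$ if $\gamma<1$. The constants do not depend on the state dimension (Theorem~\ref{th:upper}).
\item For $\gamma<1$ and $L$ at least of order $\log T$, every learner limited to boundedly many convex subproblems per segment and execution has worst-case regret $\Omega(LT^{1-\gamma}/\log^\gamma T)$ (Theorem~\ref{th:lower}).
\item After independent random offsets of bounded density are added to the maneuver costs, the expected total regret is $O(L)$ for every $\gamma$ (Theorem~\ref{th:smooth}). This is the order of the cost of a single execution when segment costs are of order one.
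\end{itemize}
The class of tasks is narrower than that of \cite{MM} and excludes its minimum-time example. In exchange, we need neither the classification consistency nor the summability assumption of that paper.

\textbf{Related work:}

\emph{LMPC and multiple routes:}
The closest work is \cite{MM}, from which we take the two-level architecture and the idea of sharing terminal data according to the similarity of route labels. Optimality of LMPC in convex problems was studied in \cite{LICQ}. Stored data are reused across reordered subtasks in \cite{TD}, and routes are imposed as constraints on local planners in \cite{Topo}. Our task model is a layered graph of convex sets \cite{GCS}.

\emph{Decay of sensitivity:}
The rate $\lambda$ is classical for inverses of banded matrices \cite{Demko}, and exponential decay is known for structured nonlinear programs \cite{Shin}. Such decay yields offline approximation schemes for banded quadratic programs with indicator variables, by truncating the history of binary decisions \cite{GHL,Choi}. Probabilistically exact formulations for random instances of those programs appear in \cite{FG}. We use the same principle online and for nonquadratic costs, and we prove a lower bound with the same exponent. Oracle lower bounds for general mixed-integer convex programs are given in \cite{Basu}.

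\emph{Optimism and random costs:}
Our regret accounting follows optimistic planning \cite{HM}, where a discount factor plays the role of $\lambda$. Building lower bounds from stored multipliers is the idea of dual dynamic programming \cite{PP}. The perturbation model is that of \cite{BV}, and our counting tool is a relative of the isolation lemmas in \cite{BV,RT}.

\section{Problem Formulation}

Each execution travels from $x_S$ to $x_F$ in $L\ge2$ \emph{segments}. Segment $t$ leads from layer $t-1$ to layer $t$. Each layer consists of at most $G$ \emph{gates}, which are nonempty compact convex subsets of $\mathbb R^n$ of diameter at most $D$. The only gates of layers $0$ and $L$ are $\{x_S\}$ and $\{x_F\}$. Norms are Euclidean.

A \emph{maneuver} $e$ of segment $t$ leads from a gate of layer $t-1$ to a gate of layer $t$. Let $Z_e$ be the product of these two gates. The optimal cost of the maneuver for $(x,y)\in Z_e$ is
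\begin{equation}\label{eq:g}
\begin{aligned}
g_e(x,y)=\min\ &\sum_{k=0}^{N_e-1}h_e(x_k,u_k)\\
\text{s.t. }&x_{k+1}=f_e(x_k,u_k),\ (x_k,u_k)\in\mathcal C_{e,k},\\
&x_0=x,\quad x_{N_e}=y.
\end{aligned}
\end{equation}
The sets $\mathcal C_{e,k}$ contain the state and input constraints and express the choice made, such as the side on which an obstacle is passed. The dynamics, stage cost and duration may depend on $e$. At most $A\ge2$ maneuvers leave each gate.

A \emph{mode} is a sequence $m=(m_1,\dots,m_L)$ of consecutive maneuvers. We write $\mathcal M$ for the set of modes, so $|\mathcal M|$ can be $A^L$. For states $y=(y_0,\dots,y_L)$ in the gates of $m$, let
\[
F_m(y)=\sum_{t=1}^L g_{m_t}(z_t),\qquad z_t=(y_{t-1},y_t).
\]
We call $z_t$ a \emph{transition}. Put $c_m^*=\min_yF_m(y)$ and $c^*=\min_mc_m^*$. Thus $c^*$ is the least cost of any feasible trajectory that follows a mode. If execution $j$ has cost $c_j$, the regret is
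\[
R_T=\sum_{j=1}^T(c_j-c^*),\qquad R_\infty=\sup_TR_T .
\]

\begin{assumption}[Regular Maneuvers]\label{as:reg}
There are $0<\mu<\Lambda$ and $H>0$ such that the following holds for every maneuver $e$. Problem \eqref{eq:g} has a solution for every $(x,y)\in Z_e$. The function $g_e$ extends to a $\mu$-strongly convex function with $\Lambda$-Lipschitz gradient on an open convex set containing $Z_e$, and $|\nabla g_e|\le H$ on $Z_e$.
\end{assumption}

\begin{assumption}[Initial Data]\label{as:data}
The initial dataset $\mathcal D_0$ consists of feasible executions of modes, and every maneuver occurs in at least one of them.
\end{assumption}

Assumption~\ref{as:reg} holds, for example, for a finite library of maneuvers with affine dynamics, polyhedral constraints and positive definite quadratic costs, if \eqref{eq:g} is feasible and has linearly independent active constraints at its solution throughout $Z_e$. The gradient is then given by the multipliers of the end-state constraints, which are continuous and piecewise affine \cite{mpQP}. It also suffices that the assumption holds after adding storage terms $S(x)-S'(y)$, with one function per gate, since these telescope.

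We use the notation
\begin{gather*}
\chi=\frac\Lambda\mu,\qquad \alpha=\frac{\Lambda+\mu}2,\qquad \beta=\frac{\Lambda-\mu}2,\qquad E_0=3\chi D^2,\\
\lambda=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \gamma=\frac{\log(1/\lambda)}{\log A}.
\end{gather*}
Note that
\begin{equation}\label{eq:id}
\frac\beta\alpha=\frac{2\lambda}{1+\lambda^2},\qquad \sum_{s\in\mathbb Z}\lambda^{|s|}=\sqrt\chi,\qquad \lambda=A^{-\gamma}.
\end{equation}
The letter $C$, with or without a subscript, denotes positive constants that depend only on $(A,G,\mu,\Lambda,D,H)$. They never depend on $L$, $T$ or $n$.

\section{Review of Multi-Modal LMPC}

LMPC constrains the end of its prediction to a previously visited state and charges the recorded cost-to-go \cite{LMPC}. The hard design of \cite{MM} runs one such controller per mode. It selects the mode with the lowest observed cost after subtracting an exploration bonus of weight $\kappa$.

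Suppose that there are finitely many modes, that every execution stays in its selected mode, and that the gaps between the costs of each mode and their limit are summable. Theorem~4 of \cite{MM} then bounds the regret by a constant plus
\[
\sum_{m:\Delta_m>0}\frac{4\kappa^2}{\Delta_m}\log T .
\]
Here the benchmark and the gaps $\Delta_m$ refer to the limiting costs of the mode-specific controllers, which need not be optimal.

Under these assumptions only demonstrated modes are executed, which is costly in long tasks. Let every gate be a point, and let each segment offer two maneuvers of costs $1$ and $2$, assigned by a fair coin. By Hoeffding's inequality, $M$ modes fixed in advance are all at least $L/4$ above $c^*$ with probability at least $1-Me^{-L/8}$. Without exponentially many demonstrations, the regret is then typically at least $LT/4$.

\section{Proposed Methodology: MM-LMPC with Local Sharing}

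The controller works in \emph{rounds}. In each round it selects a mode, executes it a few times, and stores those transitions that it can certify as accurate. It uses the constants $\mu$, $\Lambda$ and $D$.

\subsection{Shared Memory}

The \emph{context} of a mode $m$ at segment $t$ with radius $w\ge0$ is
\[
m[t,w]=(m_s:\ 1\le s\le L,\ |s-t|\le w).
\]
For given $t$ and $w$ there are at most $GA^{2w+1}$ contexts. The memory is indexed by \emph{keys} $(t,w,\sigma)$, where $\sigma$ is such a context. Keys with different radii are distinct even when $w\ge L$. Under a key we store one \emph{record}: a visited transition $z$ of the maneuver $\sigma_t$, together with $g_{\sigma_t}(z)$ and $\nabla g_{\sigma_t}(z)$.

Initially, every key of radius $0$ receives a transition from $\mathcal D_0$. This takes one solution of \eqref{eq:g} per maneuver. The \emph{depth} $d_t(m)$ is the largest $w$ for which $(t,w,m[t,w])$ is stored, and $\hat z_t(m)$ is the transition stored under that key. We define
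\[
B(m)=\sum_{t=1}^L\lambda^{2d_t(m)} .
\]

\subsection{Mode-Specific LMPC}

An execution of $m$ uses a reference $\bar y$ of previously visited states in the gates of $m$. At the start of segment $t<L$, the controller solves
\begin{equation}\label{eq:mpc}
y_t=\argmin_{\xi}\ g_{m_t}(y_{t-1},\xi)+g_{m_{t+1}}(\xi,\bar y_{t+1}),
\end{equation}
where $\xi$ ranges over the gate of $m$ in layer $t$. This is an MPC problem over two maneuvers with terminal state $\bar y_{t+1}$. The controller applies the inputs of the first maneuver and replans. In segment $L$ it applies the optimal inputs to $x_F$. The realized cost is $F_m(y)$. Unlike in \cite{MM}, the constraints of the selected maneuvers are part of the MPC problem.

After the execution, the controller computes
\begin{equation}\label{eq:eta}
\eta_t=\frac{4\chi^2}{\lambda}\sum_{s=1}^L\lambda^{|s-t|}\,|y_s-\bar y_s|^2,\qquad 1\le t\le L.
\end{equation}

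\subsection{Meta-Controller for Mode Selection}

A record $z$ of a maneuver $e$ gives the minorant
\[
\ug_{e,z}(\zeta)=g_e(z)+\ip{\nabla g_e(z)}{\zeta-z}+\tfrac\mu2|\zeta-z|^2\le g_e(\zeta).
\]
The meta-controller selects a mode that minimizes
\begin{equation}\label{eq:lcb}
\lc(m)=\min_y\ \sum_{t=1}^L\ug_{m_t,\hat z_t(m)}(y_{t-1},y_t),
\end{equation}
where $y$ ranges over the gates of $m$. The objective is separable in the states $y_t$. Write $\hat z_t(m)=(\hat z_t^-,\hat z_t^+)$. For $0<t<L$, the minimizer $\hat y_t(m)$ is the projection onto the gate of
\begin{equation}\label{eq:proj}
\frac{\hat z_t^++\hat z_{t+1}^-}{2}-\frac{\nabla_2g_{m_t}(\hat z_t)+\nabla_1g_{m_{t+1}}(\hat z_{t+1})}{2\mu}.
\end{equation}

\subsection{Overall Procedure}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{MM-LMPC with Local Sharing}\label{alg}
Fill all keys of radius $0$ from $\mathcal D_0$\;
\For{each round}{
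Select $m\in\argmin\lc$; set $d_t\leftarrow d_t(m)$, $B\leftarrow B(m)$\;
Set $\bar y_0\leftarrow x_S$ and $\bar y_t\leftarrow\hat z_t^+$ for $1\le t\le L$\;
\Repeat{$\sum_t\eta_t\le E_0\lambda^2B/2$}{
Execute $m$ using \eqref{eq:mpc}, obtaining $y$\;
Compute \eqref{eq:eta}, then set $\bar y\leftarrow y$\;
}
\For{each $t$ with $\eta_t\le E_0\lambda^{2(d_t+1)}$}{
Store $(y_{t-1},y_t)$ under $(t,d_t+1,m[t,d_t+1])$\;
}
}
\end{algorithm}

Algorithm~\ref{alg} gives the complete scheme. A segment at which a record is stored is called \emph{accepted} in that round. Records are never overwritten. A key is added only if its \emph{parent}, the restriction to the next smaller radius, is present. Hence $m$ matches stored keys at $t$ of exactly the radii $0,\dots,d_t(m)$.

\begin{remark}
Selecting the mode does not require enumerating $\mathcal M$. The value $\lc(m)$ is a sum over $t$ of terms $V_t(k,k')$, where $k,k'$ are the deepest keys that $m$ matches at $t$ and $t+1$. Give each compatible pair of stored keys the weight
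\[
V_t(k,k')-V_t(pk,k')-V_t(k,pk')+V_t(pk,pk'),
\]
where $p$ denotes the parent and terms with a missing parent are zero. By telescoping, $\lc(m)$ is the total weight of the pairs that $m$ matches. After $j$ executions there are at most $L(GA+j)^2$ pairs, and each is a word on an interval of segments. Dynamic programming now applies as in \cite{TK}. Its state is the current gate and the longest suffix of the partial route that begins one of these words. The running time is polynomial in $L$ and $j$, given projections onto the gates.
\end{remark}

\section{Theoretical Analysis}

We first analyze one execution and the accuracy of shared records. We then prove the upper and lower regret bounds, and finally treat randomly perturbed costs.

Assumption~\ref{as:reg} implies
\begin{equation}\label{eq:sector}
|\nabla g_e(z)-\nabla g_e(z')-\alpha(z-z')|\le\beta|z-z'|
\end{equation}
on $Z_e$, since after mollification the Hessian lies between $\mu I$ and $\Lambda I$. In particular,
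\begin{equation}\label{eq:cross}
|\nabla_1g_e(x,y)-\nabla_1g_e(x,y')|\le\beta|y-y'|.
\end{equation}
Let $y^m$ be the minimizer of $F_m$, and let $z_t^m$ be its transitions. We write $\nabla_tF_m$ for the gradient with respect to $y_t$. For $0<t<L$, the function $F_m$ is $2\mu$-strongly convex in $y_t$.

\begin{theo}[Recursive Feasibility and Cost Improvement]\label{th:feas}
Under Assumptions~\ref{as:reg} and~\ref{as:data}, every MPC problem in Algorithm~\ref{alg} is feasible, and every execution satisfies the constraints and reaches $x_F$. An execution $y$ of mode $m$ with reference $\bar y$ satisfies
\begin{align}
F_m(y)&\le F_m(\bar y)-\mu|y-\bar y|^2,\label{eq:desc}\\
F_m(y)&\le c_m^*+\frac{\beta^2}{4\mu}|\bar y-y^m|^2.\label{eq:second}
\end{align}
\end{theo}

\begin{proof}
Each $\bar y_t$ is the end state of an earlier execution of the maneuver $m_t$, so it lies in the correct gate. Feasibility follows from Assumption~\ref{as:reg}.

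Starting from $\bar y$, the steps \eqref{eq:mpc} minimize $F_m$ exactly in $y_1,\dots,y_{L-1}$ in turn. Step $t$ lowers $F_m$ by at least $\mu|y_t-\bar y_t|^2$, which gives \eqref{eq:desc}.

Let $\delta=y-y^m$ and $y^{(t)}=(y_0,\dots,y_t,y^m_{t+1},\dots,y^m_L)$. The optimality condition of \eqref{eq:mpc}, tested at $y_t^m$, and \eqref{eq:cross} give
\[
\ip{\nabla_tF_m(y^{(t)})}{\delta_t}\le\beta|\bar y_{t+1}-y^m_{t+1}|\,|\delta_t|.
\]
By strong convexity,
\begin{align*}
F_m(y^{(t)})-F_m(y^{(t-1)})&\le\beta|\bar y_{t+1}-y^m_{t+1}||\delta_t|-\mu|\delta_t|^2\\
&\le\frac{\beta^2}{4\mu}|\bar y_{t+1}-y^m_{t+1}|^2 .
\end{align*}
Summing over $t=1,\dots,L-1$ proves \eqref{eq:second}.
\end{proof}

Inequality \eqref{eq:second} is quadratic in the reference error even when gate constraints are active. To bound that error, we need the exact rate at which optimal trajectories forget distant decisions.

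Consider two sequences $y,y'$ and put $\delta=y-y'$. For a segment $s$ in which both use the same maneuver $e$, define
\begin{align*}
p_s&=\ip{\nabla_1g_e(z_s)-\nabla_1g_e(z_s')}{\delta_{s-1}},\\
q_s&=\ip{\nabla_2g_e(z_s)-\nabla_2g_e(z_s')}{\delta_{s}}.
\end{align*}
Since $\delta_0=\delta_L=0$, the quantities $p_1$ and $q_L$ vanish whenever they are defined.

\begin{lemma}[Decay of Route Decisions]\label{lem:decay}
Under Assumption~\ref{as:reg}, we have $p_s+q_s\ge\mu|z_s-z_s'|^2$ and
\begin{equation}\label{eq:cone}
p_s+\lambda^2q_s\ge0,\qquad\lambda^2p_s+q_s\ge0.
\end{equation}
Moreover, if $m[t,w]=m'[t,w]$, then
\begin{equation}\label{eq:decay}
|z_t^m-z_t^{m'}|^2\le E_0\lambda^{2w}.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is strong convexity. Let $u=(\delta_{s-1},\delta_s)$ and $v=(\delta_{s-1},\lambda^2\delta_s)$. Then
\[
2\lambda|u||v|\le\lambda^2|u|^2+|v|^2=(1+\lambda^2)\ip uv .
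\]
By \eqref{eq:sector} and \eqref{eq:id},
\[
p_s+\lambda^2q_s\ge\alpha\ip uv-\beta|u||v|\ge0 .
\]
The other inequality in \eqref{eq:cone} is symmetric.

Now take $y=y^m$ and $y'=y^{m'}$. If the modes agree in segments $s$ and $s+1$, adding their optimality conditions in layer $s$ gives $q_s+p_{s+1}\le0$. With \eqref{eq:cone}, this yields
\[
q_s\le\lambda^2q_{s+1},\qquad p_{s+1}\le\lambda^2p_s .
\]
Iterate the first inequality to the right of $t$ and the second to the left, for $w$ steps or until $q_L=0$ or $p_1=0$ is reached. Since $|p_s|,|q_s|\le\sqrt2\Lambda D^2$, we obtain
\[
\mu|z_t^m-z_t^{m'}|^2\le p_t+q_t\le2\sqrt2\,\Lambda D^2\lambda^{2w}.\qedhere
\]
\end{proof}

The same inequalities show that \eqref{eq:eta} certifies the accuracy of each transition separately.

\begin{lemma}[Accuracy of Shared Records]\label{lem:rec}
Under Assumptions~\ref{as:reg} and~\ref{as:data}, every execution of a mode $m$ satisfies $|z_t-z_t^m|^2\le\eta_t$. At all times, every mode $m\in\mathcal M$ satisfies
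\begin{gather}
|\hat z_t(m)-z_t^m|^2\le4E_0\lambda^{2d_t(m)},\label{eq:rec}\\
0\le c_m^*-\lc(m)\le4\beta\chi E_0\,B(m).\label{eq:valid}
\end{gather}
\end{lemma}

\begin{proof}
Compare the execution $y$ with $y'=y^m$. The optimality conditions of \eqref{eq:mpc} and of $y^m$, together with \eqref{eq:cross}, give
\begin{equation}\label{eq:node}
q_i+p_{i+1}\le\beta|y_{i+1}-\bar y_{i+1}|\,|\delta_i|,\qquad0<i<L.
\end{equation}
Let $\omega_i=\lambda^{\dist(i,\{t-1,t\})}$. By Lemma~\ref{lem:decay},
\[
p_s+\lambda q_s=\frac{(p_s+\lambda^2q_s)+\lambda(p_s+q_s)}{1+\lambda}\ge\frac{\lambda\mu}2|z_s-z_s^m|^2 .
\]
The same lower bound holds for $\lambda p_s+q_s$ and for $p_s+q_s$. Adjacent weights have ratio $1$ or $\lambda^{\pm1}$, so
\[
\sum_{i=1}^{L-1}\omega_i(q_i+p_{i+1})=\sum_{s=1}^L(\omega_{s-1}p_s+\omega_sq_s)\ge\lambda\mu\sum_i\omega_i|\delta_i|^2 .
\]
Combine this with \eqref{eq:node}, the Cauchy--Schwarz inequality and $\beta/(\lambda\mu)\le2\chi$. We obtain
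\[
|z_t-z_t^m|^2\le\sum_i\omega_i|\delta_i|^2\le4\chi^2\sum_{i=1}^{L-1}\omega_i|y_{i+1}-\bar y_{i+1}|^2 .
\]
Since $\omega_{s-1}\le\lambda^{|s-t|-1}$, the right-hand side is at most $\eta_t$.

For depth $0$, \eqref{eq:rec} holds because $Z_e$ has diameter at most $\sqrt2D$. A record of radius $w\ge1$ was stored by a mode $m'$ with $m'[t,w]=m[t,w]$. By the acceptance test, it lies within $\sqrt{E_0}\lambda^w$ of $z_t^{m'}$. Now \eqref{eq:decay} gives \eqref{eq:rec}.

The first inequality in \eqref{eq:valid} holds because $\ug\le g$. For the second, write $g=g_{m_t}$, $z=\hat z_t(m)$, $z^*=z_t^m$ and $\ug=\ug_{m_t,z}$. Smoothness and \eqref{eq:sector} give
\begin{gather*}
\ug(z^*)\ge g(z^*)-\beta|z-z^*|^2,\\
|\nabla\ug(z^*)-\nabla g(z^*)|\le2\beta|z-z^*|.
\end{gather*}
Expand the quadratic $\ug$ at $z^*$ and complete the square. Since $\beta+2\beta^2/\mu=\beta\chi$,
\[
\ug(\zeta)\ge g(z^*)+\ip{\nabla g(z^*)}{\zeta-z^*}-\beta\chi|z-z^*|^2 .
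\]
Sum over $t$ along any sequence in the gates of $m$. The linear terms have a nonnegative sum by optimality of $y^m$, and \eqref{eq:rec} completes the proof.
\end{proof}

\begin{lemma}[Regret of One Round]\label{lem:round}
Under Assumptions~\ref{as:reg} and~\ref{as:data}, each round has at most $C$ executions, and each of them satisfies $c_j-c^*\le C_1B$. Moreover,
\begin{equation}\label{eq:acc}
\sum_{t\text{ accepted}}\lambda^{2d_t}\ge B/2 .
\end{equation}
\end{lemma}

\begin{proof}
The selected mode satisfies $\lc(m)\le c^*$, so $c_m^*-c^*\le CB$ by \eqref{eq:valid}. By \eqref{eq:rec}, the first reference satisfies $|\bar y-y^m|^2\le4E_0B$. Hence the first execution costs at most $c_m^*+CB$ by \eqref{eq:second}. Later executions in the round cost no more, by \eqref{eq:desc}.

By \eqref{eq:id}, $\sum_t\eta_t\le C|y-\bar y|^2$. Thus every later execution that fails the stopping test lowers the cost by at least $B/C$, again by \eqref{eq:desc}. The cost cannot fall below $c_m^*$, so this happens at most $C$ times.

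Finally, the segments that are not accepted contribute at most $\sum_t\eta_t/(E_0\lambda^2)\le B/2$ to $B$.
\end{proof}

The regret of a round is therefore at most $C\sum\lambda^{2w}$, summed over the keys $(t,w,\sigma)$ that it creates. Each key is created only once, which leads to the first main result.

\begin{theo}[Regret Against the Global Optimum]\label{th:upper}
Under Assumptions~\ref{as:reg} and~\ref{as:data}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
R_T\le CL\sum_{j=1}^Tj^{-\gamma}\qquad\text{for all }T\ge1 .
\end{equation}
In particular, $R_\infty\le CL$ if $\chi<\big(\frac{A+1}{A-1}\big)^2$.

For every $\chi$ and every fixed task, $R_\infty<\infty$ and $c_j\to c^*$. If all modes but one satisfy $c_m^*\ge c^*+\Delta$ with $\Delta>0$, then
\begin{equation}\label{eq:gap}
R_\infty\le CL\,(1+L/\Delta)^{1/\gamma}.
\end{equation}
\end{theo}

\begin{proof}
The first $T$ executions belong to at most $T$ rounds. These create at most $T$ keys at each segment $t$. List their radii as $w_1\le w_2\le\cdots$. Counting contexts gives
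\[
i\le\sum_{w=1}^{w_i}GA^{2w+1}\le2GA^{2w_i+1}.
\]
Hence $\lambda^{2w_i}=A^{-2\gamma w_i}\le(2GA/i)^\gamma$. Summing over $i$ and $t$ proves \eqref{eq:upper}. The stated condition on $\chi$ is equivalent to $\gamma>1$.

For each $(t,w)$ there are at most $|\mathcal M|$ keys. Thus $R_\infty\le CL|\mathcal M|<\infty$, and so $c_j\to c^*$.

It remains to prove \eqref{eq:gap}. Rounds that use the optimal mode create at most one key for each $(t,w)$, so they contribute at most $CL$. Every other round has $B\ge\Delta/C_1$. In such a round, the segments with $\lambda^{2d_t}<\Delta/(4C_1L)$ contribute at most $B/4$. By \eqref{eq:acc}, its regret can be charged to the remaining accepted segments. Their keys satisfy $A^{2w}\le C(L/\Delta)^{1/\gamma}$. There are at most $CL(L/\Delta)^{1/\gamma}$ such keys, and each is charged at most $C$.
\end{proof}

We next show that the exponent $\gamma$ cannot be improved. A lower bound has to limit computation, because a learner with the model and unlimited time could solve the task before its first execution.

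A \emph{query} specifies consecutive maneuvers, of any number, and a closed convex function $\psi$ of their gate states, which may take the value $+\infty$. It returns the minimizer of $\psi$ plus the maneuver costs. It also returns the germs of these costs at the minimizing transitions, and hence their values and all existing derivatives. Queries include point evaluations, MPC problems along a fixed route with any convex terminal ingredients, and the exact optimization of an entire mode.

A \emph{learner with budget $Q$} is a possibly randomized procedure that knows the gates, the maneuver graph and the constants. It learns about the costs only through queries and through the germs at its executed transitions. By the end of execution $j$, each segment may have been involved in at most $Qj$ queries. All other computation is free. Algorithm~\ref{alg}, including its initialization, is a learner with budget $GA+3$.

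\begin{theo}[Regret Lower Bound]\label{th:lower}
Fix $A\ge2$, $G\ge1$, $0<\mu<\Lambda$ and $D,H>0$. Let $Q,T\ge1$ and $L\ge C\log(2QT)$. For every learner with budget $Q$, there is a task satisfying Assumptions~\ref{as:reg} and~\ref{as:data} with these constants and with $n\le C\log(2QT)$, such that
\[
\mathbb E\,R_T\ge\frac{LT}{C\,\big(QT\log(2QT)\big)^{\gamma}} .
\]
\end{theo}

\begin{proof}
We build a block in which all routes tie and the state records the route. We then penalize all routes but one, in a way that is hard to detect.

\emph{Step 1: a block with tied routes.}
Consider $\ell\ge2$ segments with one gate per layer and maneuvers $a=1,\dots,A$ in each segment. The two end gates are $\{0\}$. Let $b_{s,a}$ be the standard basis of $\mathbb R^{\ell A}$, and put
\[
g^0_{s,a}(x,y)=\tfrac\mu4|x+y|^2+\tfrac\Lambda4|x-y|^2-\ip{b_{s,a}}{x+y}.
\]
Without constraints on the inner states, the optimum of route $m$ solves
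\[
2\alpha y_i-\beta(y_{i-1}+y_{i+1})=b_{i,m_i}+b_{i+1,m_{i+1}},
\]
with $y_0=y_\ell=0$. By \eqref{eq:id}, $2\alpha/\beta=\lambda+\lambda^{-1}$. The symmetric Green's function of this equation is therefore
\[
\mathcal G_{ik}=\frac{\lambda^{k-i+1}(1-\lambda^{2i})(1-\lambda^{2(\ell-k)})}{\beta(1-\lambda^2)(1-\lambda^{2\ell})},\quad0\le i\le k\le\ell .
\]
The solution is $y_i=\sum_s(\mathcal G_{i,s-1}+\mathcal G_{is})b_{s,m_s}$, which has norm at most $C$. We take each inner gate to be a ball of this radius about $0$. At the solution, $y_{t-1}+y_t$ equals
\[
v_t(m)=\sum_sK_{ts}b_{s,m_s},\qquad K_{ts}=\sum_{i=t-1}^{t}\sum_{k=s-1}^{s}\mathcal G_{ik}.
\]
Every segment has an inner end layer, so
\begin{equation}\label{eq:K}
\lambda^{|t-s|}/C\le K_{ts}\le C\lambda^{|t-s|}.
\end{equation}
The optimal cost is $c_{\rm b}=-\frac12\sum_sK_{ss}$ for every route. At any other sequence $y$, the cost of route $m$ is at least
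\begin{equation}\label{eq:growth}
c_{\rm b}+\frac\mu4\sum_t|y_{t-1}+y_t-v_t(m)|^2 .
\end{equation}

\emph{Step 2: hiding a route.}
Let $\ell=4w$, and call the $2w$ segments $w<t\le3w$ \emph{active}. For active $t$, the points $v_t(m)$ are the vertices of
\[
\Pi_t=\Big\{v\ge0:\ \sum_av_{s,a}=K_{ts}\ \text{for all }s\Big\}.
\]
For each context $\sigma$ of radius $w$ at $t$, define the affine function
\[
\pi_\sigma(v)=\sum_{|s-t|\le w}\Big(1-\frac{v_{s,\sigma_s}}{K_{ts}}\Big).
\]
Its value at $v_t(m)$ is the number of places where $m[t,w]$ differs from $\sigma$. By \eqref{eq:K}, $|\nabla\pi_\sigma|\le C\lambda^{-w}$. On $\Pi_t$ every summand is nonnegative. Looking at one place where two contexts differ gives
\begin{equation}\label{eq:disj}
\pi_\sigma+\pi_{\sigma'}\ge1\quad\text{on }\Pi_t,\qquad\sigma\ne\sigma'.
\end{equation}

Let $P_t^0$ be the subset of $\Pi_t$ on which $\pi_\sigma\ge1/3$ for all $\sigma$. It contains the barycenter of $\Pi_t$. Draw a secret route $m^\circ$ uniformly at random. Let $P_t$ be obtained from $P_t^0$ by dropping the single inequality with $\sigma=m^\circ[t,w]$. In active segments, set
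\begin{equation}\label{eq:pen}
g_{t,a}(x,y)=g^0_{t,a}(x,y)+\tfrac\beta2\dist^2(x+y,P_t),
\end{equation}
and set $g_{t,a}=g^0_{t,a}$ elsewhere. The \emph{null block} is defined in the same way with $P_t^0$ in place of $P_t$.

Both blocks are admissible. The function $g^0$ has curvature $\mu$ in the coordinate $(x+y)/\sqrt2$ and curvature $\Lambda$ in $(x-y)/\sqrt2$. The penalty is convex and depends only on the first of these coordinates, and its gradient has Lipschitz constant $2\beta=\Lambda-\mu$. Diameters and gradients are bounded by $C$, uniformly in $\ell$. Each cost is realized in \eqref{eq:g} by $N_e=1$, $f_e(x,u)=u$ and $h_e=g_e$.

\emph{Step 3: the price of missing the secret.}
Since $v_t(m^\circ)\in P_t$ for all active $t$, the optimal cost of the block is $c_{\rm b}$. Suppose that $\sigma=m[t,w]\ne m^\circ[t,w]$. Then $\pi_\sigma$ vanishes at $v_t(m)$ and is at least $1/3$ on $P_t$. Hence $\dist(v_t(m),P_t)\ge\lambda^w/C$. If this holds for every active $t$, then \eqref{eq:growth}, \eqref{eq:pen} and the triangle inequality show that every trajectory of $m$ costs at least
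\begin{equation}\label{eq:miss}
c_{\rm b}+w\lambda^{2w}/C .
\end{equation}

\emph{Step 4: each answer tests one context.}
Say that a transition $(x,y)$ in an active segment $t$ \emph{flags} $\sigma$ if $\pi_\sigma=1/3$ at the projection of $x+y$ onto $P_t^0$. By \eqref{eq:disj}, a transition flags at most one context.

Suppose that it does not flag $m^\circ[t,w]$. Then $P_t$ and $P_t^0$ coincide near the projection. Projections are continuous, and a locally nearest point of a convex set is globally nearest. Thus the true cost and the null cost coincide near $(x,y)$.

Now consider a query whose answer for the null block flags no secret context. That answer is a local minimizer of the true objective. By strong convexity it is the true answer, and the returned germs are also the same.

\emph{Step 5: the task.}
Let $w$ be the least positive integer with $A^{2w+1}\ge12wQT$. Then $w\le C\log(2QT)$ and $A^{2w}\le CQT\log(2QT)$. Concatenate $\lfloor L/4w\rfloor$ blocks in the same space $\mathbb R^{4wA}$, with independent secrets. Fill the remaining segments with single maneuvers from $\{0\}$ to $\{0\}$. The $A$ constant routes with all gate states zero provide $\mathcal D_0$.

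Fix one block, the other secrets and the random choices of the learner. Run the learner for $T$ executions with this block replaced by the null block. This run does not depend on the block's secret. In each active segment it flags at most $QT+T$ contexts and executes at most $T$ contexts. The probability that any of these is a secret context is at most
\[
2w\cdot3QT\cdot A^{-(2w+1)}\le\tfrac12 .
\]
Otherwise, by Step 4 and induction, the true run equals the null run, and \eqref{eq:miss} applies to all $T$ executions.

The blocks are joined at single points, so their nonnegative regrets add. Since $L\ge4w$, there are at least $L/8w$ blocks. Hence $\mathbb E\,R_T\ge LT\lambda^{2w}/C$ on average over the secrets, and therefore for some choice of them. By \eqref{eq:id}, $\lambda^{2w}=(A^{2w})^{-\gamma}$, which gives the stated bound.

Finally, scale the gates by $\varepsilon$ and replace $g(z)$ by $\varepsilon^2g(z/\varepsilon)$. This preserves $\mu$ and $\Lambda$. For a small constant $\varepsilon$ it meets the prescribed $D$ and $H$, and it changes the regret by the factor $\varepsilon^2$.
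\end{proof}

For $\gamma<1$, a fixed budget $Q\ge GA+3$ and $L\ge C\log(2QT)$, the minimax regret is thus $LT^{1-\gamma}$ up to a factor of order $\log^\gamma(2T)$. The dependence on $Q$ is also correct up to the logarithm. Indeed, a learner can simulate $\lfloor Q/(GA+3)\rfloor$ executions of Algorithm~\ref{alg} before each real one and execute the cheapest. By \eqref{eq:upper}, its regret is at most $CLT(QT)^{-\gamma}$.

\begin{remark}
The same exponent limits algorithms that read an explicit model. Let $A=2$, let $\mu,\Lambda$ be rational, and take a CNF formula in $2w+1$ variables. In Step 1 take $\ell=2w+1$, and identify routes with truth assignments. Penalize only the middle segment. Define its polytope inside $\Pi_t$ by one inequality $\pi_\sigma\ge1/3$ per clause, where $\sigma$ falsifies the clause and the sum runs over its variables. As in Step 3, the optimal cost is $c_{\rm b}$ if the formula is satisfiable, and at least $c_{\rm b}+2^{-2w\gamma}/C$ otherwise. Under the Strong Exponential Time Hypothesis \cite{SETH}, there is therefore no $\delta\in(0,1)$ for which $c^*$ can be approximated within $\epsilon$ in time $\epsilon^{-(1-\delta)/\gamma}$ times a polynomial in the input size.
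\end{remark}

The tasks in Theorem~\ref{th:lower} rely on many nearly tied routes. We now show that Algorithm~\ref{alg}, without modification, benefits when such ties are broken at random. We need two lemmas. The first shows that most of the regret is charged to contexts that are nearly optimal locally.

Fix a constant $a_0>0$ with $\lambda^{2a_0-1}\sqrt\chi\le1/4$. In a given round, call segment $t$ \emph{regular} if
\[
d_s\ge d_t/2-a_0\quad\text{for all segments $s$ with }|s-t|\le d_t+1 .
\]
A key is regular if it is created at a regular segment. If $s$ violates the condition for $t$, then
\[
\lambda^{2d_t}=\lambda^{d_t}\lambda^{d_t}\le\lambda^{2d_s+2a_0}\lambda^{|s-t|-1}.
\]
Summing over $s$ and $t$ shows that irregular segments contribute at most $B/4$ to $B$. Let $\nu_{t,w}$ be the number of regular keys of radius $w$ ever created at $t$. Lemma~\ref{lem:round} then gives
\begin{equation}\label{eq:nu}
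R_\infty\le C\sum_{t=1}^L\sum_{w\ge1}\lambda^{2w}\nu_{t,w}.
\end{equation}

Fix $t$ and integers $1\le r\le w/2$. Let $I\supseteq J\supseteq I'$ be the sets of segments within distances $w$, $w-r$ and $w-2r$ of $t$. Write $a_s(m)=g_{m_s}(z_s^m)$. For each context $\sigma$ on $I$, fix a mode $m^\sigma$ that contains it, using only the maneuver graph, and put
\[
W(\sigma)=\sum_{s\in J}a_s(m^\sigma).
\]

\begin{lemma}[Local Near-Optimality]\label{lem:local}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:data} hold and that $(t,w,\sigma)$ is a regular key. Then
\[
W(\sigma)\le W(\sigma')+C_2w\lambda^r
\]
for every context $\sigma'$ that coincides with $\sigma$ on $I\setminus I'$.
\end{lemma}

\begin{proof}
Consider the memory at the start of the round that creates the key, and let $m$ be the selected mode. Replacing $\sigma$ by $\sigma'$ in $m$ gives a mode $m'$, because the two contexts have the same end gates. Since $w=d_t+1$, regularity gives
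\begin{equation}\label{eq:deep}
d_s(m)\ge r-a_0-1\qquad(s\in I).
\end{equation}

We use two facts. First, if $m[s,k]=m'[s,k]$, then
\begin{equation}\label{eq:slow}
\begin{gathered}
d_s(m')\ge\min\{d_s(m),k\},\\
|\hat z_s(m)-\hat z_s(m')|\le C\lambda^k.
\end{gathered}
\end{equation}
Indeed, if $d_s(m)<k$, both modes use the same record. Otherwise both depths are at least $k$, and \eqref{eq:rec} and \eqref{eq:decay} apply.

Second, write $\lc(m)=\sum_s\Phi_s(m)$, where $\Phi_s(m)$ is the $s$-th term of \eqref{eq:lcb} at its minimizer. For fixed maneuvers in segments $s-1,s,s+1$, formula \eqref{eq:proj} shows that $\hat y_s$ is a $C$-Lipschitz function of the records at $s$ and $s+1$. Hence $\Phi_s$ is a $C$-Lipschitz function of the records at $s-1$, $s$ and $s+1$. If these records equal the optimal transitions of the mode, its optimality condition gives $\hat y_s=y_s^m$ and $\Phi_s=a_s(m)$. The same holds for $m'$.

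A segment $s\notin J$ has distance $k\ge r+1$ from $I'$. By \eqref{eq:slow}, $|\Phi_s(m)-\Phi_s(m')|\le C\lambda^{k-2}$. Since $\lc(m)\le\lc(m')$, summing over these segments gives
\begin{equation}\label{eq:in1}
\sum_{s\in J}\Phi_s(m)\le\sum_{s\in J}\Phi_s(m')+C\lambda^r .
\end{equation}
For $s\in J$, \eqref{eq:deep} and \eqref{eq:rec} give
\begin{equation}\label{eq:in2}
a_s(m)\le\Phi_s(m)+C\lambda^r .
\end{equation}

In $\sum_{s\in J}\Phi_s(m')$, replace each $\hat y_i(m')$ by $y_i^{m'}$. In a layer between two segments of $J$, this cannot decrease the sum, because \eqref{eq:lcb} is minimized separately in each layer. In layers $0$ and $L$ nothing changes. Any other end layer of $J$ is adjacent to two segments of $I$ at distance at least $r$ from $I'$. By \eqref{eq:deep} and \eqref{eq:slow}, their depths for $m'$ are at least $r-a_0-1$. The state in that layer therefore moves by at most $C\lambda^r$. Using $\ug\le g$, we obtain
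\begin{equation}\label{eq:in3}
\sum_{s\in J}\Phi_s(m')\le\sum_{s\in J}a_s(m')+C\lambda^r .
\end{equation}

Finally, for $s\in J$, Lemma~\ref{lem:decay} gives $|a_s(m)-a_s(m^\sigma)|\le C\lambda^r$, and likewise for $m'$ and $m^{\sigma'}$. Combining this with \eqref{eq:in1}--\eqref{eq:in3} proves the claim.
\end{proof}

\begin{lemma}[Counting Near-Ties]\label{lem:count}
Let $N\ge1$, and let $U_0$ be a fixed real function on a nonempty subset of $\{0,1\}^N$. Let $\theta_1,\dots,\theta_N$ be independent with densities at most $\phi$, and put $U(\sigma)=U_0(\sigma)+\ip\theta\sigma$. For every $\Gamma>0$,
\[
\mathbb E\,\#\{\sigma:U(\sigma)\le\min U+\Gamma\}\le e^{2+2\phi\Gamma N\log N}.
\]
\end{lemma}

\begin{proof}
We may assume that $U_0$ is defined on the whole cube: give the missing points a value tending to infinity and apply Fatou's lemma. Let $Z=\sum_\sigma e^{-(U(\sigma)-\min U)/\Gamma}$. We show by induction on $N\ge0$ that, for all $h\ge0$,
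\begin{equation}\label{eq:Z}
\mathbb E Z\le(1+2\phi h+e^{-h/\Gamma})^N .
\end{equation}
The case $N=0$ is trivial.

Fix $\theta_1,\dots,\theta_{N-1}$ and $\tau\in\{0,1\}^{N-1}$. Let $X\le Y$ be the two numbers $U(\tau,a)-\min U$, $a\in\{0,1\}$, in increasing order. Put $D_a=U(\tau,a)-\min_{\tau'}U(\tau',a)$. These numbers do not depend on $\theta_N$. We have $U(\tau,a)-\min U\ge D_a$ for both values of $a$, with equality for at least one. Therefore
\[
X\le\bar D:=\max\{D_0,D_1\}\le Y\qquad\text{for every }\theta_N .
\]
Also $Y-X=|\theta_N+U_0(\tau,1)-U_0(\tau,0)|$, which is at most $h$ with probability at most $2\phi h$. Taking expectations over $\theta_N$,
\begin{align*}
\mathbb E\,e^{-Y/\Gamma}&\le2\phi h\,e^{-\bar D/\Gamma}+e^{-h/\Gamma}\,\mathbb E\,e^{-X/\Gamma}\\
&\le(2\phi h+e^{-h/\Gamma})\,\mathbb E\,e^{-X/\Gamma}.
\end{align*}
Summing over $\tau$ and averaging over the other variables gives
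\[
\mathbb EZ\le(1+2\phi h+e^{-h/\Gamma})\,\mathbb E\sum_\tau e^{-X/\Gamma}.
\]
Given $\theta_N$, the last sum is the quantity $Z$ in dimension $N-1$ for the function $\min\{U_0(\tau,0),U_0(\tau,1)+\theta_N\}$. This proves \eqref{eq:Z}. The number to be estimated is at most $eZ$, and we take $h=\Gamma\log N$.
\end{proof}

\begin{theo}[Bounded Regret under Random Offsets]\label{th:smooth}
Take any task satisfying Assumptions~\ref{as:reg} and~\ref{as:data}. Replace each $g_e$ by $g_e+\theta_e$, where the numbers $\theta_e$ are drawn once, independently, from densities bounded by $\phi\ge1$. Then Algorithm~\ref{alg} satisfies
\[
\mathbb E\,R_\infty\le C\phi^{4/\gamma}L,
\]
where regret is measured against the global optimum of the perturbed task.
\end{theo}

\begin{proof}
The offsets change neither the constants in Assumption~\ref{as:reg} nor the trajectories $y^m$. Fix $t$ and $w\ge1$. The segments of $I$ contain at most $N=GA(2w+1)$ maneuvers. Let $r$ be the least positive integer with
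\[
\phi\,C_2w\lambda^r\,N\log N\le1 .
\]
Then $A^r=\lambda^{-r/\gamma}\le C(\phi w^3)^{1/\gamma}$.

If $r>w/2$, then $\nu_{t,w}\le GA^{2w+1}\le GA^{4r}$. Otherwise, group the contexts by their restriction to $I\setminus I'$. There are at most $G^2A^{4r}$ groups. Within a group, a context is determined by the indicator vector of its maneuvers in $J$, and $W(\sigma)$ is a deterministic number plus $\sum_{s\in J}\theta_{\sigma_s}$. By Lemma~\ref{lem:local}, the context of every regular key is within $\Gamma=C_2w\lambda^r$ of the minimum of $W$ in its group. By Lemma~\ref{lem:count}, each group contains at most $e^4$ such contexts in expectation.

In both cases,
\[
\mathbb E\,\nu_{t,w}\le CA^{4r}\le C(\phi w^3)^{4/\gamma}.
\]
Substitute this into \eqref{eq:nu} and use $\sum_w\lambda^{2w}w^{12/\gamma}<\infty$.
\end{proof}

\section{Illustrative Example}

We illustrate the bounds analytically. A vehicle advances at constant speed past $L$ walls, and its lateral position $x\in\mathbb R^n$ obeys $x_{k+1}=x_k+u_k$, with $x_S=x_F=0$. The stage cost is $|x|^2+\rho|u|^2$ with $\rho>0$. Each segment takes two steps. At the middle instant, the vehicle must be in one of two compact convex openings of the wall. All openings lie in the unit ball, which is also the gate between walls, and $|u|\le2$. There are $2^L$ modes, and two demonstrations satisfy Assumption~\ref{as:data}.

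Split the state cost at each gate equally between its two segments. The maneuver through an opening $O_e$ then has cost
\begin{align*}
g_e(x,y)={}&\frac{1+2\rho}{2}\big(|x|^2+|y|^2\big)-\frac{\rho^2}{1+2\rho}|x+y|^2\\
&+(1+2\rho)\dist^2\Big(\frac{\rho(x+y)}{1+2\rho},O_e\Big).
\end{align*}
Assumption~\ref{as:reg} holds with $\Lambda=1+2\rho$ and $\mu=(1+4\rho)/(1+2\rho)$, whatever the shapes of the openings. Thus $\chi=(1+2\rho)^2/(1+4\rho)$, and $\chi<9$ exactly when $\rho<4+3\sqrt2$.

For these weights, Theorem~\ref{th:upper} gives total regret $O(L)$ for every arrangement of the openings and every dimension. For larger weights, \eqref{eq:upper} and \eqref{eq:gap} still avoid any exponential dependence on $L$. Theorem~\ref{th:smooth} gives expected regret $O(L)$ for every weight if each opening carries an independent random toll of bounded density.

\section{Conclusion}

For tasks composed of smooth, strongly convex maneuvers between convex gates, local sharing makes the worst-case regret of multi-modal LMPC linear in the length of the task, although the number of modes is exponential. The benchmark is the global optimum. For learners with a fixed budget of convex subproblems, the worst-case regret per segment is bounded when $A\lambda<1$. When $A\lambda>1$, it grows as $T^{1-\gamma}$ on sufficiently long tasks, up to a logarithmic factor. Random cost offsets make it bounded in expectation in every regime. The upper and lower bounds leave a logarithmic gap for $A\lambda\ge1$. Minimum-time costs, disturbances, and maneuvers that are feasible for only some pairs of gate states are not covered.

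\begin{thebibliography}{99}

\bibitem{LMPC} U. Rosolia and F. Borrelli, ``Learning model predictive control for iterative tasks. A data-driven control framework,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 7, 2018.

\bibitem{MM} W. Hashimoto, K. Hashimoto, and M. Kishida, ``MM-LMPC: Multi-modal learning model predictive control via mode-specific terminal design and bandit-based exploration,'' arXiv:2609.15623, 2026. Preliminary version: arXiv:2510.00410.

\bibitem{LICQ} U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, ``On the optimality and convergence properties of the iterative learning model predictive controller,'' arXiv:2010.15153, 2020.

\bibitem{TD} C. Vallon and F. Borrelli, ``Task decomposition for iterative learning model predictive control,'' arXiv:1903.07003, 2019.

\bibitem{Topo} O. de Groot, L. Ferranti, D. M. Gavrila, and J. Alonso-Mora, ``Topology-driven parallel trajectory optimization in dynamic environments,'' arXiv:2401.06021, 2024.

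\bibitem{GCS} T. Marcucci, J. Umenberger, P. A. Parrilo, and R. Tedrake, ``Shortest paths in graphs of convex sets,'' \emph{SIAM J. Optim.}, vol. 34, no. 1, 2024.

\bibitem{Demko} S. Demko, W. F. Moss, and P. W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol. 43, 1984.

\bibitem{Shin} S. Shin, M. Anitescu, and V. M. Zavala, ``Exponential decay of sensitivity in graph-structured nonlinear programs,'' \emph{SIAM J. Optim.}, vol. 32, no. 2, 2022.

\bibitem{GHL} A. G\'omez, S. Han, and L. Lozano, ``Real-time solution of quadratic optimization problems with banded matrices and indicator variables,'' preprint, 2024.

\bibitem{Choi} S. Choi, S. Fattahi, A. G\'omez, S. Han, and L. Lozano, ``Convexification of mixed-integer quadratic optimization via decision diagrams,'' arXiv:2608.22815, 2026.

\bibitem{FG} S. Fattahi and A. G\'omez, ``Probabilistically exact convexification of mixed-integer quadratic optimization with indicators,'' arXiv:2611.15492, 2026.

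\bibitem{Basu} A. Basu, H. Jiang, P. Kerger, and M. Molinaro, ``Information complexity of mixed-integer convex optimization,'' arXiv:2308.11153, 2023.

\bibitem{HM} J.-F. Hren and R. Munos, ``Optimistic planning of deterministic systems,'' in \emph{Proc. European Workshop on Reinforcement Learning}, 2008.

\bibitem{PP} M. V. F. Pereira and L. M. V. G. Pinto, ``Multi-stage stochastic optimization applied to energy planning,'' \emph{Math. Program.}, vol. 52, 1991.

\bibitem{BV} R. Beier and B. V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Comput.}, vol. 35, no. 4, 2006.

\bibitem{RT} H. R\"oglin and S.-H. Teng, ``Smoothed analysis of multiobjective optimization,'' in \emph{Proc. IEEE FOCS}, 2009.

\bibitem{mpQP} A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol. 38, no. 1, 2002.

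\bibitem{TK} R. Takhanov and V. Kolmogorov, ``Inference algorithms for pattern-based CRFs on sequence data,'' in \emph{Proc. ICML}, 2013.

\bibitem{SETH} R. Impagliazzo and R. Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol. 62, no. 2, 2001.

\end{thebibliography}

\end{document}
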